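# How Much Knowledge Do Auxiliary Variables Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variables use known coefficients of a linear structural equation model to identify further ones. We determine how much knowledge they need in the worst case. Take an acyclic model with generic parameters and $m$ unknown but identifiable coefficients. Count the coefficients, chosen optimally, that must be supplied before a procedure recovers all the rest. Auxiliary instrumental sets can need $(1-o(1))m$. With quasi-instruments added, $m/2$ always suffices and $(1/2-o(1))m$ can be necessary. An extension that tracks linear combinations of coefficients needs at most $m/3$, which is tight. We then construct identifiable models on which this extension, determinantal criteria, and local consistency on $o(\sqrt m)$ variables at a time together still need $(1/4-o(1))m$. When the identifying equations are linear, as they are in those models, the constant $1/4$ is optimal: consistency on $b\ge4$ variables needs at most $(1/4+1/b)m$. Finally, we show that choosing the fewest coefficients to supply to auxiliary variables with quasi-instruments is NP-hard.

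## 1 Introduction

Linear structural equation models (SEMs) are a standard way to state causal assumptions in the empirical sciences. Each variable $v$ is given an equation
$$v=\sum_{p\in Pa(v)}\lambda_{pv}\,p+\varepsilon_v,$$
and certain pairs of error terms are assumed to be uncorrelated. The identification problem asks whether these assumptions allow the coefficients $\lambda_{pv}$ to be computed from the covariance matrix. Throughout, models are acyclic and identification is meant generically.

The classical graphical tools are instrumental sets [Brito and Pearl, 2002] and the half-trek criterion [Foygel et al., 2012]. Chen, Pearl and Bareinboim [2016] showed how to exploit known coefficient values. Subtracting known direct effects from a variable gives an *auxiliary variable*, which may be a valid instrument when the original is not. Each coefficient found this way yields further auxiliary variables, and the resulting bootstrap subsumes the half-trek criterion. They also introduced *quasi-instruments*, for which known effects are subtracted from the outcome.

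Later work added conditioning [Chen et al., 2017], determinantal constraints [Weihs et al., 2018], cutsets [Kumor et al., 2019; 2020], and other kinds of side information [Ding and Zhang, 2026]. Methods that solve several equations jointly have also been developed [van der Zander et al., 2022; Dörfler et al., 2024; Hollering et al., 2026]. The bootstrapping criteria are known to be incomplete. To our knowledge, the amount of knowledge needed to make up for this has not been determined.

In this paper, we determine it. Suppose that a model has $m$ unknown coefficients, all identifiable, so that an ideal method needs no help. The *cost* of a procedure is the least number of coefficients that must be supplied before it recovers all the others.

| Procedure | Cost is always at most | Cost can be at least |
|---|---|---|
| Auxiliary instrumental sets | $m$ | $(1-o(1))m$ |
| The same, with quasi-instruments | $m/2$ | $(1/2-o(1))m$ |
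| Auxiliary spaces (Sec. 4) | $m/3$ | $m/3$ |
| Auxiliary spaces, determinantal steps and width-$b$ propagation (Sec. 5) | $(1/4+1/b)m$, if $b\ge4$ and the equations are linear | $(1/4-o(1))m$, if $b=o(\sqrt m)$ |

Consequently, when the goal is to identify a whole model and we may choose what to supply, no method can infer more than twice as many coefficients as auxiliary variables with quasi-instruments. The factor two cannot be reduced.

Several of our ideas have precedents. Estimated error terms were used as instruments by Hausman and Taylor [1983]. Subtracting total effects was suggested by Chen et al. [2017] and developed by Kumor et al. [2020]. Fixing some unknowns so that the others can be solved in sequence is called tearing [Steward, 1965], and it resembles influence spreading with partial incentives [Cordasco et al., 2015]. Local consistency comes from constraint satisfaction [Freuder, 1978], where its failure on linear equations is well known [Feder and Vardi, 1998]. Our last upper bound integrates a count of guesses, in the spirit of the Maxwell decoder [Méasson et al., 2008].

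Sec. 2 fixes notation. Sec. 3 proves the first two rows of the table, Sec. 4 the third, and Sec. 5 the fourth. Sec. 6 treats the choice of coefficients to measure. All lemmas are proved in the Appendix.

## 2 Preliminaries

The graph $G=(V,D,B)$ has an acyclic set of directed edges $D$ and a set of bidirected edges $B$. Nodes joined by a bidirected edge are *siblings*. A pair of distinct nodes that are not siblings is a *restriction*. The error covariance matrix $\Omega=(\omega_{uv})$ is positive definite and vanishes on restrictions. We write $\sigma(\cdot,\cdot)$ for covariance and $\Sigma$ for the covariance matrix of $V$. Parameters are generic, meaning that they lie outside a proper algebraic subset.

Let $K\subseteq D$, possibly empty, be the set of edges whose coefficients are known at the outset, and let $m=|D\setminus K|$. The pair $(G,K)$ is *identified* if $\Sigma$ and the known values determine all coefficients. It is *finitely identified* if they leave finitely many possibilities.

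Let $W_v$ be the linear span of the parents $p$ of $v$ with $p\to v\notin K$. A guess at the unknown coefficients of $v$ produces a residual $\varepsilon_v+\delta_v$ with $\delta_v\in W_v$. The guesses are compatible with $\Sigma$ exactly when, for every restriction $\{u,v\}$,
$$\sigma(\delta_u,\varepsilon_v)+\sigma(\varepsilon_u,\delta_v)+\sigma(\delta_u,\delta_v)=0. \tag{1}$$
This is the system studied by Foygel et al. [2012], centered at the true solution. Its linearization is
$$\sigma(\delta_u,\varepsilon_v)+\sigma(\varepsilon_u,\delta_v)=0. \tag{2}$$
We say that *the equations are linear* if (1) and (2) coincide. The *rank condition* holds if (2) has only the zero solution. The following fact is standard.

**Lemma 1.** *If $(G,K)$ is finitely identified, then the rank condition holds.*

A *version* of a node $v$ is a variable $v-\sum_{p\in F}\lambda_{pv}p$ with $F\subseteq Pa(v)$. It is *available* if the subtracted coefficients are currently known. Thus the available variables are the model variables and their auxiliary variables. A node $v$ is *complete* if all its incoming coefficients are known, in which case $\varepsilon_v$ is available.

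**Definition 1 (AV Step).** An *AV step at $y$* uses an available version $y^*$ of $y$, parents $x_1,\dots,x_k$ not subtracted in $y^*$, and available *instruments* $z_1,\dots,z_k$ such that, generically,

1. $\sigma\big(z_i,\;y^*-\sum_j\lambda_{x_jy}x_j\big)=0$ for every $i$, and
2. the matrix $[\sigma(z_i,x_j)]$ is nonsingular.

The step makes $\lambda_{x_1y},\dots,\lambda_{x_ky}$ known. It is *plain* if $y^*=y$.

Plain steps correspond to auxiliary instrumental sets, and general steps add quasi-instruments. The graphical criteria are designed to certify these two conditions. Our lower bounds therefore hold for any sound graphical test of them.

## 3 The Cost of Auxiliary Variables

We begin with an example. Let $G_1$ have edges $x_i\to y_i$ with coefficients $\lambda_i$, for $i=1,2,3$, and let every $x_i$ be a sibling of every $y_j$. The restrictions $\{y_i,y_j\}$ give
$$\sigma(y_i,y_j)=\lambda_i\,\sigma(x_i,y_j)+\lambda_j\,\sigma(x_j,y_i).$$
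The determinant of this system is $\pm(a_{12}a_{23}a_{31}+a_{21}a_{32}a_{13})$, where $a_{ij}=\omega_{x_iy_j}$. Hence $G_1$ is identified, although it has no instrument. If $\lambda_1$ is supplied, then $y_1-\lambda_1x_1$ becomes an instrument for both $\lambda_2$ and $\lambda_3$.

In general, half of the coefficients are enough.

**Theorem 1.** *Suppose that $(G,K)$ satisfies the rank condition. Then $D\setminus K$ can be split into two sets such that AV steps recover either set when the other is supplied. In particular, the cost of AV steps is at most $m/2$.*

*Proof.* Let $P_v$ be the parents of $v$ with unknown coefficients. Apply the rank condition to tuples $\delta$ that vanish outside $v$. It shows that the matrix $[\sigma(\varepsilon_u,p)]$, where $\{u,v\}$ is a restriction and $p\in P_v$, has full column rank. Choose a set $Z_v$ of rows that forms a nonsingular square matrix.

Fix any order on $V$, and split $Z_v$ into the nodes $Z_v^-$ before $v$ and the nodes $Z_v^+$ after $v$. Laplace expansion along the rows $Z_v^-$ gives a partition $P_v=P_v^-\cup P_v^+$ for which the blocks $Z_v^-\times P_v^-$ and $Z_v^+\times P_v^+$ are both nonsingular. Let $U^\pm$ consist of the edges from $P_v^\pm$ to $v$, over all $v$.

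Supply $U^+$ and visit the nodes in order. On reaching $v$, all earlier nodes are complete. The errors $\varepsilon_u$ with $u\in Z_v^-$ are then instruments for $P_v^-$, with all other parents of $v$ subtracted. This completes $v$. If $U^-$ is supplied instead, use the reverse order. ∎

Comparing an order with its reverse is the familiar way to find an acyclic subgraph containing half the arcs of a digraph. The next construction shows that this problem really occurs within identification.

Let $H$ be a digraph with $k$ vertices, $a$ arcs, and no loops or 2-cycles. Let $\mathrm{mas}(H)$ be the largest number of forward arcs in any ordering of its vertices.

**Definition 2.** For an integer $t\ge2$, the graph $G(H,t)$ has, for each vertex $i$ of $H$, a node $w_i$, a set $X_i$ of $t\cdot\mathrm{indeg}(i)$ nodes, and a set $Y_i$ of $t$ nodes. Its directed edges are $w_i\to x$ and $x\to y$ for all $x\in X_i$ and $y\in Y_i$. Its bidirected edges are the following.

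1. Each node of $Y_i$ is a sibling of $w_i$, of all of $X_i$, and of the rest of $Y_i$.
2. For each arc $i\to l$, each node of $Y_i$ is a sibling of all of $X_l$, and each node of $Y_l$ is a sibling of $w_i$.

This graph has $m=t^2a+ta$ coefficients. The *donors* of $y\in Y_l$ are the nodes in the sets $Y_i$ with $i\to l$. There are exactly $|X_l|$ of them, and their errors form an instrumental set for $y$. However, a donor $y'\in Y_i$ is connected to $y$ by the paths $y'\leftarrow x\leftarrow w_i\leftrightarrow y$, which persist until *all* coefficients of $y'$ have been subtracted.

**Lemma 2.** *Let $z$ be an instrument in an AV step at $y$. Written as a combination of error terms, $z$ involves neither $\varepsilon_y$ nor the error of a sibling of $y$. Moreover, $\sigma(z,p)=0$ for every parent $p$ of $y$ that is neither subtracted in $y^*$ nor among $x_1,\dots,x_k$.*

**Lemma 3.** *The graph $G(H,t)$ is identified with $K=\emptyset$. Suppose that some coefficients are supplied and AV steps recover the rest. Order the nodes by time of completion, breaking initial ties arbitrarily. For $y\in Y_l$, let $\pi(y)$ be the number of donors of $y$ that precede it. Then:*

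1. *At most $\pi(y)+1$ coefficients of $y$ were not supplied.*
2. *If all steps are plain and some coefficient of $y$ was not supplied, then $\pi(y)\ge|X_l|-1$.*

**Theorem 2.** *There are identified models with $K=\emptyset$ and $m\to\infty$ on which AV steps have cost at least $(1/2-o(1))m$ and plain AV steps have cost at least $(1-o(1))m$.*

*Proof.* Consider a successful run on $G(H,t)$. Choose one node from each $Y_i$, independently and uniformly. Their completion order is an ordering of $H$, whose expected number of forward arcs is $t^{-2}\sum_y\pi(y)$. Hence $\sum_y\pi(y)\le t^2\,\mathrm{mas}(H)$. By Lemma 3, the number of coefficients not supplied is at most
$$t^2\,\mathrm{mas}(H)+tk+ta. \tag{3}$$

Let $H$ be a uniformly random tournament, so that $a=\binom k2$. We use two classical estimates [Erdős and Moser, 1964; Erdős and Moon, 1965].

- By Hoeffding's inequality, $\mathrm{mas}(H)>a/2+k^{3/2}\sqrt{\ln k}$ with probability at most $k!\,e^{-4k\ln k}$.
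- For $q=\lceil3\log_2k\rceil$, some $q$ vertices induce an acyclic subgraph with probability at most $k^q2^{-q(q-1)/2}$.

Both probabilities tend to zero. Fix $H$ for which neither event occurs, and put $t=k$. Then $m\sim k^4/2$, and (3) is $(1/2+o(1))m$. This proves the first claim.

Now suppose that all steps are plain. Call a node of $\bigcup_iY_i$ *computed* if one of its coefficients was not supplied. Call $i$ *active* if $Y_i$ has at least two computed nodes.

Suppose that $i\to l$ and both are active. The first computed node of $Y_l$ follows all but at most one of its donors, so it follows the first computed node of $Y_i$. Thus the active vertices induce an acyclic subgraph, and there are fewer than $q$ of them. At most $qt+k$ nodes are therefore computed. The number of coefficients not supplied is at most $(qt+k)tk+ta=O(k^3\log k)=o(m)$. ∎

## 4 Auxiliary Spaces

The graph $G(H,t)$ shows what AV steps discard. Let $y'\in Y_i$ be a donor of a complete node $y$. Then $\sigma(\varepsilon_y,y')/\sigma(\varepsilon_y,w_i)$ equals the total effect $\tau$ of $w_i$ on $y'$. The variable $y'-\tau w_i$ can serve as an instrument even if no single coefficient of $y'$ is known. We therefore keep track of linear constraints on each equation.

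**Definition 3 (Auxiliary Spaces).** For each node $v$, maintain an affine space $A_v=\varepsilon_v+N_v$ of candidate residuals, starting from $N_v=W_v$. Two operations are allowed, in any order.

1. Intersect $A_v$ with the hyperplane given by a known coefficient of $v$.
2. If $\{u,v\}$ is a restriction and $\sigma(N_u,\varepsilon_v)=0$, replace $A_v$ by its members that are uncorrelated with all of $A_u$. We call this a *transfer* from $u$ to $v$.

A transfer is sound because its hypothesis makes every member of $A_u$ uncorrelated with $\varepsilon_v$. By induction, each $A_v$ is the solution set of a linear system whose entries are rational in $\Sigma$ and the known values. The hypothesis of a transfer is then a rational identity in the parameters, so it does not depend on which generic parameters are chosen. Once $N_v=0$, Cramer's rule gives formulas for the coefficients of $v$.

**Lemma 4.** *Every coefficient recovered by AV steps is recovered by auxiliary spaces from the same knowledge.*

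**Theorem 3.** *If $(G,K)$ satisfies the rank condition, then the cost of auxiliary spaces is at most $m/3$. For every $m$ divisible by three, this is tight in two senses.*

1. *There is an identified model on which auxiliary spaces have cost $m/3$.*
2. *There is a finitely identified model that is not identified unless at least $m/3$ coefficients are supplied.*

*Proof.* Apply transfers until none changes any space, and let $R=\sum_v\dim N_v$. Consider a restriction $\{u,v\}$. If $\sigma(N_u,\varepsilon_v)=0$, then the transfer to $v$ changes nothing, so $\sigma(\varepsilon_u,N_v)=0$ as well. Thus the two terms of (2), restricted to $N_u$ and $N_v$, are both zero or both nonzero. In the latter case, call the restriction *live*.

System (2) has only the zero solution on $\bigoplus_vN_v$, so there are at least $R$ live restrictions. Each has two endpoints, both with nonzero spaces. If $R>0$, some node $v$ with $h=\dim N_v>0$ therefore lies on at least $2h$ live restrictions.

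Supply $h$ coefficients of $v$ whose coordinates are independent on $N_v$. Now $N_v=0$, and we may transfer from $v$ along each of those restrictions. Their other endpoints are distinct, and each loses at least one dimension. So $h$ supplied values reduce $R$ by at least $3h$. Repeating this proves the upper bound.

For statement 1, take $m/3$ disjoint copies of $G_1$. In a copy with no supplied coefficient, no transfer between its $y$-nodes is allowed, because $\sigma(x_i,\varepsilon_{y_j})\ne0$. Transfers from other copies have no effect. Each copy therefore needs a supplied value.

For statement 2, take disjoint copies of a familiar two-solution model (cf. Foygel et al. [2012]), with $x\to y_i$ and $x\leftrightarrow y_i$ for $i=1,2,3$. Put $\delta_{y_i}=a_ix$ and $c_i=\omega_{xy_i}/\omega_{xx}$. System (1) becomes $(a_i+c_i)(a_j+c_j)=c_ic_j$ for $i\neq j$. Its solutions are exactly $a=0$ and $a=-2c$. Again each copy needs a supplied value. ∎

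Thus, over all finitely identified models, no method has a better worst-case ratio than auxiliary spaces.

## 5 Local Propagation and Determinantal Criteria

The graph $G_1$ can be solved by considering three equations together. One might hope that reasoning about larger groups of variables, or using stronger instruments, would make the cost negligible on identified models. We formalize both possibilities.

**Definition 4 (Width-$b$ Propagation).** Let $b\ge2$. A *width-$b$ family* assigns to each set $Q$ of at most $b$ nodes a nonempty set $\mathcal F_Q\subseteq\prod_{v\in Q}W_v$ such that

1. every tuple in $\mathcal F_Q$ satisfies (1) for the restrictions inside $Q$, and
2. for $Q'\subseteq Q$, the projection of $\mathcal F_Q$ to $Q'$ equals $\mathcal F_{Q'}$.

A union of families is a family, so there is a largest one. *Width-$b$ propagation* recovers $\lambda_{pv}$ if the coordinate of $p$ vanishes on $\mathcal F_{\{v\}}$ in the largest family. Propagation on (2) is defined in the same way.

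The largest family survives any process that discards local solutions for failing to extend or to restrict to one another. The definition allows exact nonlinear reasoning on $b$ nodes and any number of rounds.

**Definition 5 (Determinantal Step).** Fix a node $y$. Consider all constraints $\operatorname{rank}\sigma(S_1,S_2)\le\rho$ that hold for every parameter value, where $S_1$ and $S_2$ consist of available variables and arbitrary versions of $y$. Regard these constraints as equations in the unknown coefficients of $y$. A *determinantal step* recovers every coefficient that they jointly determine.

These constraints include the equations used by conditional auxiliary and quasi-instrumental sets [Chen et al., 2017], determinantal instruments [Weihs et al., 2018], and instrumental cutsets [Kumor et al., 2019]. The sizes of $S_1$ and $S_2$ are unrestricted.

We generalize $G_1$ as follows. The graph $G_d$ has nodes $y_1,\dots,y_{2d+1}$, and each $y_i$ has its own set $X_i$ of $d$ parents. Every node of $X=\bigcup_iX_i$ is a sibling of every $y_j$. There are no other edges, so $m=d(2d+1)$.

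**Lemma 5.** *In $G_d$, suppose that $y_1,\dots,y_c$ are complete and every other $y_j$ has at least $c+1$ unknown coefficients. Let $i>c$, and let $\delta\in W_{y_i}$ be uncorrelated with $\varepsilon_{y_1},\dots,\varepsilon_{y_c}$. Then the coefficients of $y_i$ that give the residual $\varepsilon_{y_i}+\delta$ satisfy every constraint of the determinantal step at $y_i$.*

**Theorem 4.** *With $K=\emptyset$, the graph $G_d$ is identified and its equations are linear. Let $2\le b\le d+1$. Consider any procedure that alternates auxiliary spaces, determinantal steps and width-$b$ propagation, passing recovered coefficients between them. Its cost on $G_d$ is at least*
$$\frac{(d-b+2)(d-b+3)}{2}.$$
*For $b=o(\sqrt m)$, this is $(1/4-o(1))m$.*

*Proof.* The restrictions within $X$ impose no condition. Write $\delta_{y_i}=\sum_{x\in X_i}a_xx$. Since the nodes of $X$ are uncorrelated, equation (1) for $\{y_i,y_j\}$ is
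$$\sum_{x\in X_i}\omega_{xy_j}a_x+\sum_{x\in X_j}\omega_{xy_i}a_x=0.$$
This is a square linear system, as $\binom{2d+1}2=m$, and its nonzero entries are distinct parameters. Match the $h$-th parent of $y_i$ with the pair $\{y_i,y_{i+h}\}$, taking indices modulo $2d+1$. This bijection contributes a monomial to the determinant that nothing cancels. Hence $G_d$ is identified.

Now supply some coefficients. Let $k_i$ be the number that remain unknown at $y_i$, and relabel so that $k_1\le k_2\le\cdots$. We claim that the procedure fails if
$$k_{c+1}\ge c+b-1\quad\text{for some }c\ge0. \tag{4}$$
Grant it all coefficients of $y_1,\dots,y_c$, which can only help. It suffices to show that none of the three tools then recovers another coefficient.

For $i>c$, put
$$L_i=\{\delta\in W_{y_i}:\sigma(\delta,\varepsilon_{y_j})=0\text{ for all }j\le c\}.$$
Every square submatrix of $[\omega_{xy_j}]$ is nonsingular, and $k_i\ge c+b-1\ge c+1$. It follows that no coordinate of $W_{y_i}$ vanishes identically on $L_i$. It also follows that any $b-1$ of the functionals $\sigma(\cdot,\varepsilon_{y_j})$, with $j>c$ and $j\ne i$, are independent on $L_i$.

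*Propagation.* Let $\mathcal F_Q$ consist of the solutions on $Q$ with $\delta_{y_i}\in L_i$ for $i>c$ and zero at all other nodes. A tuple on fewer than $b$ nodes extends to a new node $y_i$ with $i>c$, by solving at most $b-1$ independent linear equations on $L_i$. It extends to any other node by zero. So this is a width-$b$ family with $\mathcal F_{\{y_i\}}=L_i$.

*Auxiliary spaces.* The inclusions $N_{y_i}\supseteq L_i$, for $i>c$, are preserved. A transfer to $y_i$ from $y_j$ with $j>c$ is not allowed, since $\sigma(L_j,\varepsilon_{y_i})\ne0$. For $j\le c$, all of $A_{y_j}$ is uncorrelated with $L_i$.

*Determinantal steps.* By Lemma 5, these exclude no member of $L_i$.

This proves the claim. Success therefore requires $k_i\le i+b-3$ for every $i$. The number of supplied coefficients is then at least $\sum_{i=1}^{d-b+2}(d-b+3-i)$, which is the stated bound. ∎

AV steps alone solve $G_d$ at cost $d(d+1)/2$: supply $\max(d-i+1,0)$ coefficients of $y_i$ and use earlier errors as instruments. All the additional machinery thus saves only $O(bd)$ of these $\Theta(d^2)$ values.

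Next we show that no model with linear equations gives a constant larger than $1/4$. Assume the rank condition, and keep a set $\mathcal E$ of $m$ restrictions whose equations (2) are independent. Discarding the other equations can only weaken propagation.

For $S\subseteq V$ and $j\ge2$, let $\mathcal F^j(S)$ be the largest width-$j$ family for these $m$ equations in which all tuples vanish on $S$. Taking linear spans preserves families, so its sets are subspaces. Write $N^j_v(S)$ for its set at $v$. These spaces shrink as $j$ or $S$ grows.

Call $\{u,v\}\in\mathcal E$ *$(j,S)$-live* if $\sigma(N^j_u(S),\varepsilon_v)\ne0$. This condition is symmetric in $u$ and $v$, because the family's set at $\{u,v\}$ satisfies (2) and projects onto both spaces. In particular, a live pair is disjoint from $S$.

The proof of Theorem 3 used the fact that there are at least as many live restrictions as remaining dimensions. The next lemma shows that there is a surplus unless wider propagation makes progress.

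**Lemma 6.** *For every $S\subseteq V$ and $j\ge2$, the number of $(j,S)$-live pairs is at least*
$$\sum_{v\notin S}\dim N_v^j(S)+\sum_{v\in S}\dim N_v^{j+2}(S\setminus v)+\#\{e\in\mathcal E:\ e\subseteq S,\ e\text{ is }(j+2,S\setminus e)\text{-live}\}.$$

**Theorem 5.** *Suppose that $(G,K)$ satisfies the rank condition, and let $b\ge4$. One can supply at most $(1/4+1/b)m$ coefficients so that width-$b$ propagation on (2) leaves only zero. In particular, if the equations are linear, the cost of width-$b$ propagation is at most $(1/4+1/b)m$.*

*Proof.* Give the nodes independent uniform times in $[0,1]$, and let $S_\theta$ be the set of nodes with time less than $\theta$. Define the polynomials
$$r_j(\theta)=\sum_v\mathbb E\dim N_v^j(S_\theta\setminus v),\qquad \ell_j(\theta)=\sum_{e\in\mathcal E}\Pr\big[e\text{ is }(j,S_\theta\setminus e)\text{-live}\big].$$
Both take values in $[0,m]$ and are nonincreasing in $j$.

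*Choosing the coefficients.* At a node $v$ with time $\theta$, supply $\dim N_v^b(S_\theta)$ coefficients whose coordinates are independent on that space. Consider any width-$b$ family in which the supplied coordinates vanish. If it vanishes at the nodes before $v$, then its set at $v$ lies in $N_v^b(S_\theta)$ and so is zero. By induction, the whole family is zero. The expected number of supplied coefficients is $\int_0^1r_b(\theta)\,d\theta$.

*A derivative bound.* If $e=\{u,v\}$ is $(j,S\setminus e)$-live, then adding $u$ to $S\setminus e$ forces $\sigma(\varepsilon_u,\delta_v)=0$. This lowers the dimension at $v$ by at least one. The same holds with $u$ and $v$ exchanged.

For any set function $f$, the derivative of $\mathbb Ef(S_\theta)$ is $\sum_u\mathbb E[f(S_\theta\cup u)-f(S_\theta\setminus u)]$. In the case of $r_j$, all these differences are nonpositive. Hence
$$r_j'\le-2\ell_j. \tag{5}$$

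*A dimension bound.* Take expectations in Lemma 6 with $S=S_\theta$. Since membership of different nodes is independent,
$$(1-\theta)r_j+\theta r_{j+2}+\theta^2\ell_{j+2}\le(1-\theta)^2\ell_j.$$
Put $g_j=(1-\theta)^2(\ell_j-\ell_{j+2})$. Using $r_j\ge r_{j+2}$, we obtain
$$r_{j+2}\le(1-2\theta)\ell_{j+2}+g_j. \tag{6}$$

*Integration.* Write $r=r_{j+2}$. On $[1/2,1]$, inequality (6) gives $r\le g_j$. On $[0,1/2]$, inequalities (5) and (6) give $r\le-(1/2-\theta)r'+g_j$. Integrating the latter by parts yields
$$2\int_0^{1/2}r\le\frac{r(0)}2+\int_0^{1/2}g_j.$$
Therefore, whenever $j+2\le b$,
$$\int_0^1r_b\le\int_0^1 r\le\frac m4+\frac12\int_0^{1/2}g_j+\int_{1/2}^1g_j.$$
Average this over $j=2,4,\dots,2J$, where $J=\lfloor b/2\rfloor-1\ge1$. The sum of the $g_j$ telescopes and is at most $(1-\theta)^2m$. Thus
$$\int_0^1r_b\le\frac m4+\frac mJ\Big(\frac7{48}+\frac1{24}\Big)=\frac m4+\frac{3m}{16J}\le\frac m4+\frac mb,$$
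because $3b\le6J+9\le16J$. Some choice of times does at least as well as the expectation. ∎

When the equations are nonlinear, Theorem 5 concerns only their linearization. For unique recovery in that case, the best upper bound we prove is $m/3$.

## 6 Further Applications

Suppose that $G$ is any acyclic graph, not necessarily identified, and that individual coefficients can be measured by experiment. Let $\mathrm{opt}(G)$ be the largest number of coefficients that can be left unmeasured with the whole model still identified. Let $\mathrm{av}(G)$ be the largest number that can be left for AV steps to recover.

Applying Lemma 1 and Theorem 1 to an optimal set of measurements gives
$$\mathrm{av}(G)\le\mathrm{opt}(G)\le2\,\mathrm{av}(G).$$
By Theorem 2, the factor two is best possible. For auxiliary spaces, Theorem 3 gives the best possible factor $3/2$.

The factor two also governs the complexity of planning the measurements. Computing $\mathrm{mas}(H)$ is NP-hard [Karp, 1972]. Under the Unique Games Conjecture, so is approximating it with any constant ratio greater than $1/2$ [Guruswami et al., 2011]. Both statements hold for digraphs without 2-cycles, since a 2-cycle contributes exactly one forward arc to every ordering and can be deleted.

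**Theorem 6.** *Computing $\mathrm{av}(G)$ is NP-hard. A set of measurements from which AV steps recover all the remaining coefficients, at least $\mathrm{opt}(G)/2$ in number, can be found in randomized polynomial time. Under the Unique Games Conjecture, approximating $\mathrm{av}(G)$ with any constant ratio greater than $1/2$ is NP-hard.*

*Proof.* Form the matrix of (2) with $K=\emptyset$. Its generic rank is at least $\mathrm{opt}(G)$ by Lemma 1. Its minors have polynomially bounded degree, so a random integer parameter point of polynomial bit length attains this rank with high probability. At that point, choose a column basis and measure the other coefficients. Then split the basis as in Theorem 1 and measure the smaller part.

To do this by Gaussian elimination, choose the sign for which $\sum_v|Z_v^\pm|$ is larger, and find a column basis for each of the corresponding sets of rows. Minors that are nonzero at the chosen point are generically nonzero, so the resulting AV steps are valid.

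For hardness, consider $G(H,t)$. Supply the coefficients of the edges leaving the $w_i$, and process the sets $Y_i$ in an optimal order for $H$. At each $y$, the errors of its earlier donors recover an equal number of coefficients once the others are supplied, because their covariances with the parents of $y$ are distinct parameters. Together with (3), this gives
$$\mathrm{mas}(H)\le\frac{\mathrm{av}(G(H,t))}{t^2}\le\mathrm{mas}(H)+\frac{k+a}t.$$
Taking $t$ to be a sufficiently large constant multiple of $k+a$ transfers both hardness results. ∎

## 7 Conclusion

We have measured the incompleteness of auxiliary variables by the knowledge needed to overcome it. On identified acyclic models, the worst-case fraction of coefficients that must be supplied is $1$ for auxiliary instrumental sets, $1/2$ with quasi-instruments, and $1/3$ for auxiliary spaces. Determinantal criteria and bounded-width propagation cannot bring it below $1/4$. For models with linear equations, it tends to $1/4$ as the width grows. Whether the same limit holds for all identified models remains open.

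## 8 Appendix

**Proof of Lemma 1.** Consider the map from the parameters to $\Sigma$ and the coefficients in $K$. Differentiate the identity
$$\omega_{uv}=\sigma\Big(u-\sum_p\lambda_{pu}p,\ v-\sum_p\lambda_{pv}p\Big).$$
A tangent vector leaves $\Sigma$ fixed to first order exactly when
$$d\omega_{uv}=\sigma(\delta_u,\varepsilon_v)+\sigma(\varepsilon_u,\delta_v)\quad\text{for all }u,v,\qquad\text{where }\delta_v=-\sum_pd\lambda_{pv}\,p.$$
The entries $d\omega_{uv}$ must vanish on restrictions and are otherwise free. So the kernel of the differential is isomorphic to the solution space of (2). Near a generic point the differential has constant rank. If its kernel is nonzero, the constant rank theorem gives a curve of parameters with the same $\Sigma$ and known values. ∎

**Proof of Lemma 2.** Let $F$ be the set of parents described in the statement, so that condition 1 of Definition 1 reads
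$$\sigma(z,\varepsilon_y)+\sum_{p\in F}\lambda_{py}\,\sigma(z,p)=0. \tag{7}$$
Suppose that $z$ is a version of the node $u$, and write $z=\sum_sc_s\varepsilon_s$. Then $c_u=1$. For $s\ne u$, the coefficient $c_s$ is the sum of the distinct monomials of the directed paths from $s$ to $u$ whose last edge was not subtracted.

The coefficient of $\omega_{yy}$ in the polynomial identity (7) is $c_y$. Hence $c_y=0$, so $u\ne y$ and none of these paths passes through $y$. Thus $z$ does not depend on the coefficients $\lambda_{py}$. By acyclicity, neither do the parents of $y$. Each term of (7) must therefore vanish separately. Finally, $0=\sigma(z,\varepsilon_y)=\sum_sc_s\omega_{sy}$ forces $c_s=0$ for every sibling $s$ of $y$. ∎

**Proof of Lemma 3.** The coefficients of the edges $w_i\to x$ are identified by regression. Take an arc $i\to l$ and nodes $y'\in Y_i$ and $y\in Y_l$. The sets $X_i$ and $X_l$ are uncorrelated, so equation (1) for $\{y',y\}$ is linear. Writing $\delta_y=\sum_xa_{xy}x$, it reads
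$$\sum_{x\in X_l}\omega_{y'x}\,a_{xy}+\omega_{w_iy}\sum_{x\in X_i}\lambda_{w_ix}\,a_{xy'}=0.$$
These are $t^2a$ equations in $t^2a$ unknowns. If all $\omega_{w_iy}$ are set to zero, the matrix becomes block diagonal, with one square block $[\omega_{y'x}]$ for each $y$. The entries within a block are distinct parameters. So the determinant is a nonzero polynomial, and the model is identified.

Now let $z$ be an instrument in a step at $y\in Y_l$, taken while $y$ is incomplete. Its *row* is the vector $(\sigma(z,x))_{x\in X_l}$, which is nonzero by condition 2 of Definition 1. By Lemma 2, $z$ is not a version of a node in $\{w_l\}\cup X_l\cup Y_l$. Versions of the other $w$-nodes and $X$-nodes have zero rows, as do versions of nodes in $Y_i$ with $i$ not adjacent to $l$. Two cases remain, in each of which $z$ is a version of some $y'\in Y_i$.

- If $l\to i$, the row is a nonzero multiple of the fixed vector $(\lambda_{w_lx})_x$.
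- If $i\to l$, the row is $(\omega_{y'x})_x$. Since $w_i$ is a sibling of $y$, Lemma 2 says that $z$ does not involve $\varepsilon_{w_i}$. Hence every parent of $y'$ was subtracted, and $y'$ is a donor that precedes $y$.

All rows used at $y$ therefore lie in a space $M$ of dimension at most $\pi(y)+1$.

In any one step, the rows are nonsingular on the target parents. By Lemma 2, their other nonzero entries occur only at parents whose coefficients are already known. So the unit vector of each target parent lies in the span of $M$ and the unit vectors of those known parents. By induction, $M$ and the unit vectors of the supplied parents span $\mathbb R^{X_l}$. This proves statement 1.

In both cases above, the row has no zero entry. By Lemma 2, a plain step must therefore target all of $X_l$. This requires $\dim M\ge|X_l|$, which proves statement 2. ∎

**Proof of Lemma 4.** Assume inductively that each $N_v$ has zero coordinate at every parent whose coefficient is known to the AV procedure. Consider its next step, at $y$, and an instrument $z$. Let $T$ be the set of nodes whose errors occur in $z$. It consists of the node underlying $z$, its unsubtracted parents, and their ancestors.

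For each $s\in T$, the space $N_s$ lies in the span of the errors of $T$. By Lemma 2, $\{s,y\}$ is a restriction and $\sigma(N_s,\varepsilon_y)=0$. So we may transfer from every $s\in T$ to $y$, after which $\sigma(N_y,z)=0$.

Do this for all instruments. A member of $N_y$ has zero coordinate at the subtracted parents. By Lemma 2, the other non-target parents are uncorrelated with the instruments. Nonsingularity of $[\sigma(z_i,x_j)]$ now forces the target coordinates to vanish. ∎

**Proof of Lemma 5.** We use the following theorem of Lovász [1989], a consequence of matroid intersection.

> Suppose that a linear space of bilinear forms on finite-dimensional real spaces $P_1\times P_2$ is spanned by forms of rank at most one, and that all its members have rank at most $\rho$. Then there are subspaces $P_1'\subseteq P_1$ and $P_2'\subseteq P_2$, with codimensions summing to at most $\rho$, on whose product all the forms vanish.

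Let $(\Lambda',\Omega')$ be the coefficients and residual covariances obtained by replacing $\varepsilon_{y_i}$ with $\varepsilon_{y_i}+\delta$. They generate the same $\Sigma$. Put $C=\{y_1,\dots,y_c,y_i\}$. The matrix $\Omega'$ is diagonal on $X$ and diagonal on $C$.

Take a constraint $\operatorname{rank}\sigma(S_1,S_2)\le\rho$. Using $\Lambda'$, express the variables in $S_h$ as combinations of residuals, and let $P_h\subseteq\mathbb R^V$ be the span of their coefficient vectors. We must show that $\Omega'$ has rank at most $\rho$ on $P_1\times P_2$. We may assume that $\rho<\min(\dim P_1,\dim P_2)$.

The constraint holds at $\Lambda'$ for every positive definite matrix with the zero pattern of $G_d$. Being polynomial, it holds for every symmetric matrix with that pattern. These matrices are spanned by the rank-one matrices $e_ue_u^\top$, and $(e_u+e_v)(e_u+e_v)^\top$ for siblings $u,v$. Lovász's theorem gives subspaces $P_1',P_2'$, and our assumption on $\rho$ gives
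$$\operatorname{codim}P_1'<\dim P_2',\qquad\operatorname{codim}P_2'<\dim P_1'. \tag{8}$$
It suffices to show that $\Omega'$ vanishes on $P_1'\times P_2'$.

Let $I_h$ be the set of coordinates that do not vanish identically on $P_h'$. Both sets are nonempty by (8). The rank-one forms show that $I_1$ and $I_2$ are disjoint and that no bidirected edge joins them. Since every node of $X$ is a sibling of every $y_j$, either both sets lie in $X$ or both avoid $X$. In the first case we are done.

In the second case, let $\alpha_h=|I_h\setminus C|$. Take $y_j\in I_h\setminus C$ and a parent $x$ of $y_j$ with unknown coefficient. The vector $\xi$ of every permitted variable other than $x$ satisfies $\xi_x=\lambda_{xy_j}\xi_{y_j}$. Some vector of $P_h'$ violates this equation, because it has $\xi_x=0$ and $\xi_{y_j}\ne0$. Hence $x\in S_h$.

Thus $P_h$ contains at least $\alpha_h(c+1)$ unit vectors indexed by $X$, whose span meets $P_h'$ only in zero. This gives $\operatorname{codim}P_h'\ge\alpha_h(c+1)$.

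By symmetry, assume that $y_i\notin I_1$. Then $\dim P_1'\le c+\alpha_1$ and $\dim P_2'\le c+1+\alpha_2$. So (8) yields
$$\alpha_1(c+1)\le c+\alpha_2,\qquad\alpha_2(c+1)\le c+\alpha_1-1.$$
If $\alpha_2\ge1$, the second inequality gives $\alpha_1>\alpha_2$. Then $\alpha_1(c+1)\ge c+\alpha_1>c+\alpha_2$, contradicting the first. Hence $\alpha_2=0$, and the first inequality gives $\alpha_1=0$. So $I_1$ and $I_2$ are disjoint subsets of $C$, on which $\Omega'$ is diagonal. ∎

**Proof of Lemma 6.** Call a pair in $\mathcal E$ *dead* if it is not $(j,S)$-live. Let $Z\subseteq\bigoplus_vW_v$ be the solution space of the dead equations. Members of $Z$ need not vanish on $S$. Adding the live equations leaves only zero, so $\dim Z$ is at most the number of live pairs.

We bound $\dim Z$ from below using its projection to the nodes of $S$. The kernel of this projection contains $\bigoplus_{v\notin S}N_v^j(S)$, because both terms of each dead equation vanish there. This accounts for the first sum in the lemma.

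*Claim.* Let $T\subseteq S$ with $|T|\le2$, and let $\alpha\in\mathcal F_T^{j+2}(S\setminus T)$. Then some $\delta\in Z$ equals $\alpha$ on $T$ and vanishes on $S\setminus T$.

To prove this, for each $Q$ with $|Q|\le j$ take the tuples of $\mathcal F_{Q\cup T}^{j+2}(S\setminus T)$ that equal $\alpha$ on $T$, and project them to $Q$. Call the result $\mathcal H_Q$. By condition 2 of Definition 4, these sets are nonempty and form a width-$j$ family.

The sets of differences $\mathcal H_Q-\mathcal H_Q$ also form a width-$j$ family, and this one vanishes on all of $S$. Hence $\mathcal H_{\{v\}}-\mathcal H_{\{v\}}\subseteq N_v^j(S)$ for every $v$.

Choose $\delta_v\in\mathcal H_{\{v\}}$ arbitrarily for each node $v$. For a dead pair $\{u,v\}$, the two terms of (2) are constant on $\mathcal H_{\{u\}}$ and $\mathcal H_{\{v\}}$ respectively. The two constants sum to zero, because $\mathcal H_{\{u,v\}}$ contains a solution. So $\delta\in Z$, which proves the claim.

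By the claim, the projection of $Z$ to $S$ contains the following.

- For each $v\in S$, it contains the space $N_v^{j+2}(S\setminus v)$, placed at $v$ with zeros elsewhere.
- For each $(j+2,S\setminus e)$-live pair $e=\{u,v\}\subseteq S$, it contains a vector $\delta^e$ supported on $e$ with $\sigma(\delta_u^e,\varepsilon_v)\ne0$.

It remains to check independence. Each such $e$ lies inside $S$ and is therefore dead. On the projection of $Z$, the functional $f_e(\delta)=\sigma(\delta_u,\varepsilon_v)$ consequently equals $-\sigma(\varepsilon_u,\delta_v)$. So $f_e$ vanishes on every vector of the projection that is zero at $u$ or at $v$.

In particular, $f_e$ vanishes on all the single-node spaces and on $\delta^{e'}$ for $e'\ne e$, but not on $\delta^e$. The vectors $\delta^e$ are thus independent modulo the direct sum of the single-node spaces. This gives the remaining two terms. ∎
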